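# The sparsity cost of continuity in recovery under nonnegativity and sum-to-one constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Continuous selection; Sum-to-one; Sparse index tracking; Hyperspectral unmixing

## Abstract

Sparse least squares under nonnegativity and sum-to-one constraints is solved once per pixel in hyperspectral unmixing and once per time window in index tracking. The optimal $k$-sparse solution can jump even when the data vary continuously. We ask how many nonzero entries a *continuous* solution needs in order to fit as well as this optimum everywhere, up to an arbitrarily small additive tolerance. Suppose that the data vary continuously over a $d$-dimensional cube and have restricted condition number at most $\kappa$. We prove that the worst-case answer lies between $\lceil ck\rceil$ and $\lceil ck\rceil+d$, where

$$c=\frac{\kappa(d+1)}{\kappa+d}.$$

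The upper value is exact whenever $\kappa k/(\kappa+d)$ is an integer. If the excess loss over the dense optimum may grow by a factor $\gamma\in[1,\kappa]$, the same statements hold with $\kappa/\gamma$ in place of $\kappa$. The upper bound is attained by interpolating pointwise solutions and applying one smoothed step of modified iterative hard thresholding (MIHT). The lower bound is topological and applies to every method.

## 1. Introduction

Many regression problems ask for a few proportions that together explain an observation. In index tracking these are the shares of capital placed in different assets, and in hyperspectral unmixing they are the abundances of materials in a pixel [1,2]. Both applications produce a family of problems, indexed by one time variable or by two spatial variables. A jump of the solution then means an abrupt trade or an artificial edge in an abundance map.

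### 1.1. Prior art

Let

$$\mathcal C_S=\{\mathbf x\in\mathbb R^n:\ \mathbf x\ge 0,\ \mathbf 1^T\mathbf x=1,\ \|\mathbf x\|_0\le S\}.$$

Given $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf y\in\mathbb R^m$, sparse recovery under nonnegativity and sum-to-one constraints (SR-NS) is the problem

$$\min_{\mathbf x\in\mathcal C_k}\|\mathbf A\mathbf x-\mathbf y\|_2^2. \tag{1}$$

Li, Leung and So [1] treat (1) by MIHT, which alternates a gradient step with an exact projection onto $\mathcal C_k$. This projection, also obtained by Kyrillidis et al. [3], keeps the $k$ largest entries and projects them onto the simplex. It can be discontinuous where entries tie, and in [1] each pixel or window is processed separately. Penalties on total variation [4] or turnover [5] couple neighboring problems, but those methods do not prescribe the number of nonzero entries.

Discontinuity is a known feature of best approximation from nonconvex sets [6]. Selection of the largest entries can be smoothed by perturbation [7] or regularization [8], and its discontinuities have recently been classified by the number of tied entries [9]. These works do not determine the sparsity needed to retain the optimal value of (1).

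The standard way to retain that value is to solve (1) at the nodes of a fine triangulation and interpolate. With $d$ parameters, this uses $(d+1)k$ nonzero entries. A related factor of two appears in the mode connectivity theorem of Kuditipudi et al. [10], where networks that use at most half of their units are joined without increasing the loss.

Sparsity is also enlarged for computational reasons. Efficient algorithms match the best $k$-sparse value with $O(\kappa k)$ entries, where $\kappa$ is a restricted condition number [11,12]. Under a small-set expansion hypothesis, the exponent of $\kappa$ cannot be lowered [13]. The obstruction studied below persists with unlimited computation.

### 1.2. Motivations and contributions

Since MIHT sets the sparsity explicitly, it is natural to ask how far that setting must be raised to remove the jumps without losing accuracy. To our knowledge, this question has not been studied.

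Fix integers $d,k\ge1$. A *family* is a continuous map $t\mapsto(\mathbf A(t),\mathbf y(t))$ on $[0,1]^d$. Write

$$f_t(\mathbf x)=\|\mathbf A(t)\mathbf x-\mathbf y(t)\|_2^2,\qquad e_k(t)=\min_{\mathcal C_k}f_t,\qquad e_*(t)=\min_{\mathcal C_n}f_t .$$

The family is *$\kappa$-conditioned* if there are constants $0<\mu\le L\le\kappa\mu$ such that, for all $t$,

$$\mu\|\mathbf h\|_2^2\le\|\mathbf A(t)\mathbf h\|_2^2\le L\|\mathbf h\|_2^2\quad\text{whenever }\mathbf 1^T\mathbf h=0,\ \|\mathbf h\|_0\le 2(d+1)k. \tag{2}$$

This condition permits $m<n$. For $1\le\gamma\le\kappa$, we seek a continuous map $\mathbf x:[0,1]^d\to\mathcal C_S$ with

$$f_t(\mathbf x(t))-e_*(t)\le\gamma\big(e_k(t)-e_*(t)\big)+\delta\quad\text{for all }t. \tag{3}$$

The main case is $\gamma=1$, where (3) reads $f_t(\mathbf x(t))\le e_k(t)+\delta$.

Let $S^*=S^*(d,k,\kappa,\gamma)$ be the smallest $S$ for which such a map exists for every $\kappa$-conditioned family, of any size $m\times n$, and every $\delta>0$. Throughout, we put

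$$s=\frac{\kappa k}{\kappa+\gamma d},\qquad M=\lceil (d+1)s\rceil,\qquad N=(d+1)k. \tag{4}$$

Note that $k\le M\le N$. Our results are as follows.

- (i) For $\kappa$-conditioned families, one smoothed MIHT step lowers the sparsity of interpolation from $N$ to $\min\{M+d,N\}$ and yields a Lipschitz solution of (3).
- (ii) A single explicit matrix shows that $S^*\ge M$. Thus $S^*$ is determined to within one entry for time windows and two entries for images.
- (iii) We find $S^*$ exactly when $s$ is an integer, when $\gamma=\kappa$, and when $\kappa>\gamma d(k-1)$.
- (iv) Under the same type of conditioning, we determine to within one asset the worst-case holdings needed to move between two portfolios without exceeding the larger of their tracking errors.

Section 2 gives the construction and the lower bound, Section 3 treats the two applications, and Section 4 concludes. The lemmas are proved in the appendices.

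## 2. Algorithm development

### 2.1. Proposed method

Triangulate $[0,1]^d$ and attach a vector $\mathbf x^v\in\mathcal C_k$ to each node $v$. Let $\pi_v(t)$ be the barycentric coordinates, of which at most $d+1$ are positive at any $t$. Define

$$\bar{\mathbf x}(t)=\sum_v\pi_v(t)\mathbf x^v\in\mathcal C_N,\qquad F(t)=\sum_v\pi_v(t)f_t(\mathbf x^v). \tag{5}$$

Expanding the squares gives

$$F(t)=f_t(\bar{\mathbf x})+\sum_v\pi_v\|\mathbf A(t)(\mathbf x^v-\bar{\mathbf x})\|_2^2. \tag{6}$$

Thus averaging distinct solutions lowers the loss. We spend this gain on removing entries, starting with the gradient step of MIHT:

$$\mathbf z(t)=\bar{\mathbf x}(t)-\frac1L\mathbf A(t)^T\big(\mathbf A(t)\bar{\mathbf x}(t)-\mathbf y(t)\big). \tag{7}$$

For an index set $T$, let $P_T(\mathbf z)$ be the Euclidean projection of $\mathbf z$ onto the probability vectors supported in $T$. For $M<n$ and $\tau>0$, we replace the projection of MIHT by

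$$\widetilde P(\mathbf z)=\frac{\sum_{|T|=M}\alpha_T(\mathbf z)P_T(\mathbf z)}{\sum_{|T|=M}\alpha_T(\mathbf z)},\qquad \alpha_T(\mathbf z)=\Big(\tau+\min_{i\in T}z_i-\max_{i\notin T}z_i\Big)_+ . \tag{8}$$

A set indexing $M$ largest entries has weight at least $\tau$, so the denominator is at least $\tau$. Call a vector *$\tau$-separated* if no closed interval of length $2\tau$ contains more than $d+1$ of its entries. Algorithm 1 collects the steps.

---

**Algorithm 1** Continuous SR-NS.

**Input:** the family, a triangulation, node vectors $\mathbf x^v\in\mathcal C_k$, $M$, $L$ and $\epsilon>0$.

1. Form $\bar{\mathbf x}$ by (5). If $M+d\ge\min\{N,n\}$, return $\bar{\mathbf x}$.
2. Form $\mathbf z$ by (7).
3. Choose a Lipschitz map $\hat{\mathbf z}$ with $\|\hat{\mathbf z}(t)-\mathbf z(t)\|_\infty\le\epsilon$ for all $t$. For Lipschitz data, take $\hat{\mathbf z}=\mathbf z$.
4. By Lemma 3, choose $\boldsymbol\xi\in[0,\epsilon]^n$ and $\tau\in(0,\epsilon]$ such that $\hat{\mathbf z}(t)+\boldsymbol\xi$ is $\tau$-separated for all $t$.

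**Output:** $\mathbf x(t)=\widetilde P(\hat{\mathbf z}(t)+\boldsymbol\xi)$.

---

### 2.2. Properties of the projection $\widetilde P$

We first record the exchange argument of [3] in a form that also supplies a path. Its last assertion is the known optimality of the projection [1,3].

**Lemma 1.** Let $T$ index $M$ largest entries of $\mathbf z$. Every $\mathbf u\in\mathcal C_M$ is joined to $P_T(\mathbf z)$ by a path in $\mathcal C_{M+1}$ whose distance to $\mathbf z$ never exceeds $\|\mathbf u-\mathbf z\|_2$. In particular, $P_T(\mathbf z)$ is a nearest point of $\mathcal C_M$ to $\mathbf z$.

**Proof.** See Appendix A.

On separated vectors, smoothing the projection costs only $d$ entries.

**Lemma 2.** Let $M<n$, and let $\mathbf z,\mathbf z'$ be $\tau$-separated.

- (i) At most $2^{d+1}$ weights $\alpha_T(\mathbf z)$ are positive, and $\widetilde P(\mathbf z)\in\mathcal C_{M+d}$.
- (ii) For every $\mathbf b\in\mathbb R^n$,
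$$\|\widetilde P(\mathbf z)-\mathbf b\|_2^2\le\min_{\mathbf u\in\mathcal C_M}\|\mathbf u-\mathbf b\|_2^2+4\big(\tau+\|\mathbf z-\mathbf b\|_\infty\big).$$
- (iii) $\|\widetilde P(\mathbf z)-\widetilde P(\mathbf z')\|_2\le(\sqrt M+2^{d+4}/\tau)\|\mathbf z-\mathbf z'\|_\infty$.

**Proof.** See Appendix B.

One small random shift separates an entire $d$-parameter family.

**Lemma 3.** Suppose that $\|\hat{\mathbf z}(t)-\hat{\mathbf z}(t')\|_\infty\le\Lambda\|t-t'\|_\infty$ on $[0,1]^d$, where $\Lambda\ge\epsilon$. Let $\boldsymbol\xi$ be uniform on $[0,\epsilon]^n$, and set

$$\tau=\frac{\epsilon^{d+1}}{2\cdot 8^{d+1}n^{d+2}\Lambda^d}.$$

With probability at least $1/2$, the vector $\hat{\mathbf z}(t)+\boldsymbol\xi$ is $\tau$-separated for every $t$.

**Proof.** See Appendix C.

### 2.3. Performance analysis

The next lemma compares the cost of removing entries with the gain in (6). The random vector in its proof is the resampling rule of Fearnhead and Clifford [14]. The estimate used for the gain is the one underlying the $k$-support norm [15].

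**Lemma 4.** Let $\bar{\mathbf x}=\sum_v\pi_v\mathbf x^v$ be a convex combination of at most $d+1$ points of $\mathcal C_k$. There is a random vector $\mathbf X\in\mathcal C_M$ with $\mathbb E\mathbf X=\bar{\mathbf x}$ and

$$\mathbb E\|\mathbf X-\bar{\mathbf x}\|_2^2\le\frac{N-M}{dM}\sum_v\pi_v\|\mathbf x^v-\bar{\mathbf x}\|_2^2 .$$

**Proof.** See Appendix D.

**Theorem 1.** Let the family be $\kappa$-conditioned and let $1\le\gamma\le\kappa$. For any node vectors in $\mathcal C_k$, Algorithm 1 returns a Lipschitz map into $\mathcal C_{\min\{M+d,N\}}$ such that

$$f_t(\mathbf x(t))-e_*(t)\le\gamma\big(F(t)-e_*(t)\big)+12L\epsilon\quad\text{for all }t. \tag{9}$$

Consequently, $S^*\le\min\{M+d,N\}$.

**Proof.** If the algorithm stops in Step 1, its output is piecewise affine and has the stated sparsity. Moreover, $e_*\le f_t(\bar{\mathbf x})\le F$ by (6), which gives (9).

Otherwise $M+d<\min\{N,n\}$, and Lemma 2(i) and (iii) give the sparsity and the Lipschitz property. Fix $t$ and define

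$$g_t(\mathbf u)=f_t(\bar{\mathbf x})+\nabla f_t(\bar{\mathbf x})^T(\mathbf u-\bar{\mathbf x})+L\|\mathbf u-\bar{\mathbf x}\|_2^2 .$$

Up to a term independent of $\mathbf u$, this equals $L\|\mathbf u-\mathbf z(t)\|_2^2$. By (2), $f_t\le g_t$ on $\mathcal C_N$.

From (4) we have $N/M\le1+\gamma d/\kappa$, and hence $L(N-M)/(dM)\le\gamma\mu$. Lemma 4, (2) and (6) now yield

$$\begin{aligned}
\min_{\mathcal C_M}g_t\le\mathbb E\,g_t(\mathbf X)
&\le f_t(\bar{\mathbf x})+\gamma\mu\sum_v\pi_v\|\mathbf x^v-\bar{\mathbf x}\|_2^2\\
&\le f_t(\bar{\mathbf x})+\gamma\big(F-f_t(\bar{\mathbf x})\big)\\
&\le e_*+\gamma(F-e_*).
\end{aligned} \tag{10}$$

The last step uses $\gamma\ge1$ and $f_t(\bar{\mathbf x})\ge e_*$.

Since $\|\hat{\mathbf z}(t)+\boldsymbol\xi-\mathbf z(t)\|_\infty\le2\epsilon$ and $\tau\le\epsilon$, Lemma 2(ii) with $\mathbf b=\mathbf z(t)$ gives

$$f_t(\mathbf x(t))\le g_t(\mathbf x(t))\le\min_{\mathcal C_M}g_t+12L\epsilon .$$

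This proves (9).

Finally, take the triangulation so fine that $|f_t-f_v|\le\epsilon$ on $\mathcal C_n$ whenever $\pi_v(t)>0$. Let $\mathbf x^v$ minimize $f_v$ over $\mathcal C_k$. Then $F(t)\le e_k(t)+2\epsilon$, so (3) holds with $\delta=(2\gamma+12L)\epsilon$, which is arbitrarily small. ∎

### 2.4. Optimality of the sparsity level

Take $n=N$ and split the indices into blocks $B_0,\dots,B_d$ of size $k$. Put

$$p_j(\mathbf x)=\sum_{i\in B_j}x_i,\qquad q(\mathbf x)=\mathbf x^T\mathbf Q\mathbf x=\kappa\|\mathbf x\|_2^2-\frac{\kappa-1}{k}\sum_{j=0}^dp_j(\mathbf x)^2 . \tag{11}$$

The symmetric matrix $\mathbf Q$ acts as $1$ on vectors that are constant on each block, and as $\kappa$ on their orthogonal complement. Hence $\mathbf A=\mathbf Q^{1/2}$ satisfies (2) with $\mu=1$ and $L=\kappa$. Define

$$\omega(r)=\frac{r}{\kappa k-(\kappa-1)r}\quad(0\le r\le k),\qquad \beta=\frac{1+\gamma d}{N}.$$

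The function $\omega$ is strictly increasing, with $\omega(k)=1$ and $\omega(s)=1/(1+\gamma d)$. If $\mathbf x\in\mathcal C_n$ has $r_j$ nonzero entries in $B_j$, two applications of the Cauchy–Schwarz inequality give

$$q(\mathbf x)\ge\sum_{j:\,r_j>0}\frac{p_j(\mathbf x)^2}{k\,\omega(r_j)}\ge\frac1{k\sum_j\omega(r_j)}\ge\frac1N . \tag{12}$$

Call $\mathbf r\in\{0,\dots,k\}^{d+1}$ *admissible* if $\sum_j\omega(r_j)\ge(d+1)\omega(s)$. By (12), the block counts of $\mathbf x$ are admissible whenever $q(\mathbf x)\le\beta$. Call $\mathbf r$ *balanced* if its entries differ by at most one.

A discontinuous solution can place all its mass in one block at a time. We show that continuity forces balanced counts somewhere, together with $d$ further entries. Let

$$\Sigma=\Big\{t\in\mathbb R^{d+1}:t\ge0,\ \sum_{j=0}^dt_j=1\Big\}.$$

**Lemma 5.** There is $\nu>0$ with the following property. Let $\mathbf x:\Sigma\to\mathcal C_S$ be continuous, with $q(\mathbf x(t))\le\beta+\nu$ for all $t$ and $p_j(\mathbf x(t))\le\nu$ whenever $t_j=0$. Then $S\ge d+\sum_jr_j$ for some balanced admissible $\mathbf r$.

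**Proof.** See Appendix E.

**Lemma 6.** If $\mathbf r$ is balanced and admissible, then $R=\sum_jr_j$ satisfies

$$R+d\ge(d+1)\lceil s\rceil\qquad\text{and}\qquad R\ge(d+1)s-\frac{d(\kappa-1)}{\kappa+\gamma d}.$$

If $s$ is an integer, then $R\ge(d+1)s$.

**Proof.** See Appendix F.

**Theorem 2.** For all $d,k\ge1$ and $1\le\gamma\le\kappa$,

$$S^*\ge\max\left\{(d+1)\lceil s\rceil,\ \ (d+1)s+d-\frac{d(\kappa-1)}{\kappa+\gamma d}\right\}. \tag{13}$$

If $s$ is an integer, then $S^*\ge(d+1)s+d$. These bounds already hold for families in which $\mathbf A$ is constant.

**Proof.** Since $\Sigma$ is homeomorphic to $[0,1]^d$, we may use it as the parameter set. Take $\nu$ from Lemma 5 and put $\Gamma=(d+1)(\beta+\nu)/\nu$. Let $\mathbf c(t)\in\mathbb R^n$ take the value

$$c_j(t)=\Gamma\big(\max_it_i-t_j\big)\ge0$$

on $B_j$. Set $\mathbf A=\mathbf Q^{1/2}$ and $\mathbf y(t)=-\tfrac12\mathbf Q^{-1/2}\mathbf c(t)$. Subtracting $\|\mathbf y(t)\|_2^2$ from the loss does not affect (3), so we work with

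$$f_t(\mathbf x)=q(\mathbf x)+\sum_jc_j(t)p_j(\mathbf x).$$

At each $t$, some $c_j(t)$ vanishes. The uniform vector on that block gives $e_k(t)\le1/k$, while (12) gives $e_*(t)\ge1/N$. Therefore a continuous solution of (3) with $\delta=\nu$ satisfies

$$f_t(\mathbf x(t))\le\frac\gamma k-\frac{\gamma-1}N+\nu=\beta+\nu .$$

In particular, $q(\mathbf x(t))\le\beta+\nu$. If $t_j=0$, then $c_j(t)\ge\Gamma/(d+1)$, and so $p_j(\mathbf x(t))\le\nu$. Lemmas 5 and 6 give the claims. ∎

**Theorem 3.** For all $d,k\ge1$ and $1\le\gamma\le\kappa$,

$$\left\lceil\frac{\kappa(d+1)}{\kappa+\gamma d}\,k\right\rceil\le S^*\le\left\lceil\frac{\kappa(d+1)}{\kappa+\gamma d}\,k\right\rceil+d. \tag{14}$$

Moreover:

- (i) If $s$ is an integer, then $S^*=(d+1)s+d$.
- (ii) If $\gamma=\kappa$, then $S^*=k+d$.
- (iii) If $\kappa>\gamma d(k-1)$, then $S^*=(d+1)k$.

**Proof.** Since $(d+1)\lceil s\rceil\ge M$, Theorems 1 and 2 give (14) and (i).

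If $\gamma=\kappa$, then $M=(d+1)s=k$. The fraction subtracted in (13) is less than one, which proves (ii).

The hypothesis of (iii) is equivalent to $s>k-1$. Then $\lceil s\rceil=k$, so both the upper and the lower bound equal $N$. ∎

The case $\kappa=\gamma=1$ covers the projection onto $\mathcal C_k$ itself, for which each parameter costs exactly one entry in the worst case. At the other extreme, suppose that no conditioning is assumed. Interpolation does not use (2), so (iii) shows that $(d+1)k$ entries are then necessary and sufficient, for any fixed $\gamma\ge1$.

### 2.5. Computational complexity

Suppose that the data are Lipschitz, and that the node vectors, the barycentric coordinates of $t$ and the shift $\boldsymbol\xi$ are given. Evaluating $\mathbf x(t)$ takes one interpolation, one gradient, one sort and at most $2^{d+1}$ projections of sorted vectors of length $M$. The cost is

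$$\mathcal O(mn+n\log n+2^dM).$$

For fixed $d$, this is the order of one MIHT iteration. Finding optimal node vectors may be hard, but (9) holds for arbitrary feasible ones. Algorithm 1 can therefore be applied to the output of MIHT, with the losses of those outputs as the benchmark.

## 3. Applications

### 3.1. Sparse index tracking

Consider a fund that moves continuously from one $k$-asset portfolio to another, with the return data fixed. The straight path can hold $2k$ assets. The next result reduces this number with no tolerance in the loss.

**Theorem 4.** Let $f(\mathbf x)=\|\mathbf A\mathbf x-\mathbf y\|_2^2$, where $\mathbf A$ satisfies the inequalities in (2), with $L\le\kappa\mu$, for all $2k$-sparse $\mathbf h$ with $\mathbf 1^T\mathbf h=0$. Any $\mathbf u^0,\mathbf u^1\in\mathcal C_k$ are joined by a path in $\mathcal C_S$, where

$$S=\left\lceil\frac{2\kappa k}{\kappa+1}\right\rceil+1,$$

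along which $f\le\max\{f(\mathbf u^0),f(\mathbf u^1)\}$. In the worst case, this $S$ can be lowered by at most one, and not at all when $\kappa k/(\kappa+1)$ is an integer.

**Proof.** Take $d=\gamma=1$, so that $S=M+1$, and write $f_{\max}=\max\{f(\mathbf u^0),f(\mathbf u^1)\}$. Discard the columns outside the two supports, which leaves $n\le2k$. If $M\ge n$, use the straight path.

Otherwise put $\bar{\mathbf x}(t)=(1-t)\mathbf u^0+t\mathbf u^1$, and define $\mathbf z(t)$ and $g_t$ as before. We have $f\le g_t$ on $\mathcal C_n$, and (10) gives $\min_{\mathcal C_M}g_t\le f_{\max}$.

Since $\mathbf z(t)$ is affine, $[0,1]$ splits into finitely many closed intervals, on each of which a fixed set $T$ indexes $M$ largest entries. On such an interval, $P_T(\mathbf z(t))$ is continuous and minimizes $g_t$ over $\mathcal C_M$. At a common endpoint $t$ of two intervals, Lemma 1 joins the two minimizers inside $\mathcal C_{M+1}\cap\{g_t\le f_{\max}\}$. Since $g_0(\mathbf u^0)=f(\mathbf u^0)$ and $g_1(\mathbf u^1)=f(\mathbf u^1)$, the same lemma joins $\mathbf u^0$ and $\mathbf u^1$ to the two ends. Concatenating these pieces gives the path.

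For the lower bound, take $\mathbf A=\mathbf Q^{1/2}$ and $\mathbf y=\mathbf 0$, with $\mathbf u^j$ uniform on $B_j$. Then $f_{\max}=1/k=\beta$, and Lemmas 5 and 6 apply to any path with $f\le f_{\max}$. ∎

For example, with $k=30$ and $\kappa=2$ the worst-case requirement is exactly $41$ assets, compared with $60$ for the straight path.

### 3.2. Hyperspectral unmixing

For images we have $d=2$. Table 1 lists exact values from Theorem 3 for matching the best six-signature fit at every point.

**Table 1.** Values of $S^*$ for $d=2$, $k=6$ and $\gamma=1$.

| $\kappa$ | 1 | 2 | 4 | 10 | $>10$ |
|---|---|---|---|---|---|
| $S^*$ | 8 | 11 | 14 | 17 | 18 |

The threshold also has a meaning on finite pixel grids. Call two points of a regular grid *neighbors* if they are corners of a common cell. For $S\ge S^*$, sampling a continuous solution makes the differences between neighbors tend to zero as the grid is refined. Below the threshold this can fail.

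**Theorem 5.** If $S<S^*$, there are a $\kappa$-conditioned family and constants $\delta_0,\eta>0$ with the following property. On every sufficiently fine regular grid, any assignment of vectors in $\mathcal C_S$ that satisfies (3) at the grid points with $\delta=\delta_0$ has two neighbors whose vectors differ by more than $\eta$ in the $\ell_\infty$-norm.

**Proof.** Choose a family and $\delta_0>0$ such that (3) with $\delta=2\delta_0$ has no continuous solution in $\mathcal C_S$. Let $\eta<1/(2n)$, and suppose that some assignment $\mathbf x^v$ as in the statement has all neighbor differences at most $\eta$.

Its multilinear interpolant $\tilde{\mathbf x}(t)$ is within $\eta$ of $\mathbf x^v$ in the $\ell_\infty$-norm, for each corner $v$ of a cell containing $t$. Hence at most $S$ of its entries exceed $\eta$, and

$$\mathbf x(t)=\frac{(\tilde{\mathbf x}(t)-\eta\mathbf 1)_+}{\|(\tilde{\mathbf x}(t)-\eta\mathbf 1)_+\|_1}$$

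is a continuous map into $\mathcal C_S$ with $\|\mathbf x(t)-\mathbf x^v\|_1\le3n\eta$. The functions $f_t(\mathbf x)$, $e_k(t)$ and $e_*(t)$ are uniformly continuous. For small $\eta$ and all sufficiently fine grids, $\mathbf x$ therefore satisfies (3) with $\delta=2\delta_0$, a contradiction. ∎

## 4. Conclusion

For $\kappa$-conditioned families with $d$ parameters, matching the optimal value of SR-NS continuously, to arbitrary accuracy, multiplies the worst-case sparsity by $\kappa(d+1)/(\kappa+d)$, up to rounding and at most $d$ further entries. Interpolation followed by one smoothed MIHT step attains this bound.

Outside the three cases of Theorem 3, the exact integer within the range (14) is not determined in general. We also make no claim that the Lipschitz constant of the construction is optimal. Finding the best constant at a given sparsity would quantify the turnover needed in index tracking.

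## Appendix A. Proof of Lemma 1

Suppose that $u_i>0$ for some $i\notin T$. Since $\|\mathbf u\|_0\le M=|T|$, there is $j\in T$ with $u_j=0$. Moving all the mass from $i$ to $j$ changes the squared distance to $\mathbf z$ by $2u_i(z_i-z_j)\le0$. The corresponding segment lies in $\mathcal C_{M+1}$ and ends in $\mathcal C_M$. By convexity, the distance along it never exceeds its initial value.

After finitely many such moves, the support lies in $T$. The segment from that point to $P_T(\mathbf z)$ finishes the path. ∎

## Appendix B. Proof of Lemma 2

(i) Let $\zeta$ be the $M$-th largest entry of $\mathbf z$, and put

$$H=\{i:z_i\ge\zeta+\tau\},\qquad J=\{i:|z_i-\zeta|<\tau\}.$$

Then $|H|\le M-1$ and $|J|\le d+1$. Suppose that $\alpha_T(\mathbf z)>0$. Since $\min_{i\in T}z_i\le\zeta$, no index of $H$ lies outside $T$. If $T$ contains an index $i$ with $z_i<\zeta$, then it omits an index whose entry is at least $\zeta$, and so $z_i>\zeta-\tau$. Thus $H\subseteq T\subseteq H\cup J$, which proves both claims.

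(ii) Let $\alpha_T(\mathbf z)>0$, and put $\mathbf a=\mathbf z+\tau\mathbf 1_T$, where $\mathbf 1_T$ is the indicator vector of $T$. The set $T$ indexes $M$ largest entries of $\mathbf a$. The sum-to-one constraint gives $P_T(\mathbf a)=P_T(\mathbf z)$, and we call this point $\mathbf p$. By Lemma 1, $\|\mathbf p-\mathbf a\|_2\le\|\mathbf u-\mathbf a\|_2$ for all $\mathbf u\in\mathcal C_M$. Hence

$$\|\mathbf p-\mathbf b\|_2^2-\|\mathbf u-\mathbf b\|_2^2\le2(\mathbf a-\mathbf b)^T(\mathbf p-\mathbf u)\le4\big(\tau+\|\mathbf z-\mathbf b\|_\infty\big).$$

Averaging over $T$ and using convexity proves (ii).

(iii) Each $\alpha_T$ is $2$-Lipschitz in the $\ell_\infty$-norm. By (i), at most $2^{d+2}$ weights are positive at $\mathbf z$ or at $\mathbf z'$. The two weight vectors therefore differ by at most $2^{d+3}\|\mathbf z-\mathbf z'\|_\infty$ in the $\ell_1$-norm. Their sums are at least $\tau$, so after normalization they differ by at most $2^{d+4}\|\mathbf z-\mathbf z'\|_\infty/\tau$.

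The claim follows because $\|P_T(\mathbf z)\|_2\le1$ and $\|P_T(\mathbf z)-P_T(\mathbf z')\|_2\le\sqrt M\|\mathbf z-\mathbf z'\|_\infty$. ∎

## Appendix C. Proof of Lemma 3

Note that $\tau\le\epsilon\le\Lambda$. Divide $[0,1]^d$ into $\lceil\Lambda/(2\tau)\rceil^d\le(\Lambda/\tau)^d$ equal cubes. Within a cube, each entry of $\hat{\mathbf z}$ differs from its value at the center by at most $\tau$. If separation fails somewhere, then at some center there are $d+2$ entries of $\hat{\mathbf z}+\boldsymbol\xi$ in an interval of length $4\tau$.

Fix a center and $d+2$ indices, and condition on the first of these entries. Independently, each other entry lies within $4\tau$ of it with probability at most $8\tau/\epsilon$. By the union bound, the failure probability is at most

$$(\Lambda/\tau)^d\,n^{d+2}\,(8\tau/\epsilon)^{d+1}=\tfrac12 .\qquad∎$$

## Appendix D. Proof of Lemma 4

If $\|\bar{\mathbf x}\|_0\le M$, take $\mathbf X=\bar{\mathbf x}$. Otherwise restrict all indices to the support of $\bar{\mathbf x}$, which has at most $N$ elements. By continuity, there is $\theta>0$ such that the numbers $w_i=\min\{1,\bar x_i/\theta\}$ sum to $M$. The quantity $W=\sum_iw_i^2$ then satisfies $M^2/N\le W<M$.

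The polytope $\{\mathbf w:0\le w_i\le1,\ \sum_iw_i=M\}$ has only $0$–$1$ vertices, because a point with a fractional entry has two such entries and is not extreme. Thus there is a random set $T$ of size $M$ with $\Pr(i\in T)=w_i$.

Put $X_i=\max\{\bar x_i,\theta\}$ for $i\in T$, and $X_i=0$ otherwise. The set $H=\{i:w_i=1\}$ lies in $T$ almost surely, and $\sum_{i\notin H}\bar x_i=(M-|H|)\theta$. Hence $\mathbf X\in\mathcal C_M$. Also $\mathbb E\mathbf X=\bar{\mathbf x}$, and

$$\mathbb E\|\mathbf X-\bar{\mathbf x}\|_2^2=\theta^2\sum_iw_i(1-w_i)=\theta^2(M-W). \tag{D.1}$$

Next, let $\rho_i=\sum_{v:\,x_i^v>0}\pi_v\in(0,1]$, so that $\sum_i\rho_i\le k$. The Cauchy–Schwarz inequality gives $\sum_v\pi_v(x_i^v)^2\ge\bar x_i^2/\rho_i$. Using $\bar x_i\ge\theta w_i$ and then Cauchy–Schwarz again, we obtain

$$\sum_v\pi_v\|\mathbf x^v-\bar{\mathbf x}\|_2^2\ge\theta^2\sum_iw_i^2\Big(\frac1{\rho_i}-1\Big)\ge\theta^2\Big(\frac{M^2}k-W\Big). \tag{D.2}$$

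Since $M\ge k$, the ratio $(M-W)/(M^2/k-W)$ is nonincreasing in $W$ for $W<M$. It is therefore at most its value at $W=M^2/N$, which is

$$\frac{k(N-M)}{M(N-k)}=\frac{N-M}{dM}.$$

Together with (D.1) and (D.2), this proves the lemma. ∎

## Appendix E. Proof of Lemma 5

We first choose $\nu>0$ such that, for every $\mathbf x\in\mathcal C_n$ with $q(\mathbf x)\le\beta+\nu$, the counts $|\{i\in B_j:x_i\ge2\nu\}|$ form an admissible vector. If no such $\nu$ existed, a sequence of counterexamples with $\nu\to0$ would have a subsequence converging to some $\mathbf x$ with $q(\mathbf x)\le\beta$. The block counts of this limit are admissible by (12). Each of its positive entries is eventually counted along the subsequence, and increasing a count preserves admissibility. This is a contradiction.

Let $\varphi(u)=\min\{1,(u/\nu-1)_+\}$, and define the continuous counts

$$\sigma_j(t)=\sum_{i\in B_j}\varphi(x_i(t)).$$

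They have three properties.

- (a) The vector $(\lfloor\sigma_j(t)\rfloor)_j$ is admissible, by the choice of $\nu$. In particular, $\sum_j\sigma_j(t)>0$.
- (b) We have $\sum_j\lceil\sigma_j(t)\rceil\le S$, because $\sigma_j(t)$ is at most the number of nonzero entries of $\mathbf x(t)$ in $B_j$.
- (c) If $t_j=0$, then $\sigma_j(t)=0$.

Choose $\mathbf b\in\Sigma$ with positive entries such that, for all $i\ne j$, the ratio $b_i/b_j$ is irrational and $|b_i-b_j|<1/n$.

We use the Knaster–Kuratowski–Mazurkiewicz lemma [16]. It states that closed sets $K_0,\dots,K_d\subseteq\Sigma$ have a common point if every $t\in\Sigma$ belongs to some $K_j$ with $t_j>0$. Take

$$K_j=\Big\{t:\ \sigma_j(t)\ge b_j\sum_i\sigma_i(t)\Big\}.$$

If $t$ belonged to no $K_j$ with $t_j>0$, then summing over these $j$ and using (c) would give $\sum_j\sigma_j(t)<\sum_j\sigma_j(t)$. So the sets have a common point. There, all the defining inequalities are equalities, since $\sum_jb_j=1$. Thus $\sigma_j=\lambda b_j$ for all $j$, with $0<\lambda\le n$.

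The numbers $\sigma_j$ differ by less than one, so $r_j=\lfloor\sigma_j\rfloor$ defines a balanced vector. It is admissible by (a). The ratios of the $\sigma_j$ are irrational, so at most one of them is an integer. By (b),

$$S\ge\sum_j\lceil\sigma_j\rceil\ge d+\sum_jr_j .\qquad∎$$

## Appendix F. Proof of Lemma 6

Let $a=\max_jr_j$. Balance gives $(d+1)a\le R+d$, and admissibility gives $a\ge\lceil s\rceil$. This proves the first inequality.

Admissibility also gives

$$\frac{d+1}{1+\gamma d}\le\sum_j\omega(r_j)\le\frac{R}{\kappa k-(\kappa-1)a}.$$

Clearing denominators and using $(d+1)a\le R+d$, we obtain

$$(d+1)\kappa k-(\kappa-1)(R+d)\le(1+\gamma d)R.$$

This rearranges to the second inequality.

Now let $s$ be an integer. If $a\ge s+1$, balance gives $r_j\ge s$ for all $j$. If $a=s$, admissibility and the strict monotonicity of $\omega$ force $r_j=s$ for all $j$. In both cases $R\ge(d+1)s$. ∎

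## References

[1] X.-P. Li, C.-S. Leung, H.C. So, Sparse recovery under nonnegativity and sum-to-one constraints, *Inf. Sci.* (2024).

[2] K. Benidis, Y. Feng, D.P. Palomar, Sparse portfolios for high-dimensional financial index tracking, *IEEE Trans. Signal Process.* 66 (1) (2018) 155–170.

[3] A. Kyrillidis, S. Becker, V. Cevher, C. Koch, Sparse projections onto the simplex, in: *Int. Conf. Mach. Learn.*, 2013.

[4] M.-D. Iordache, J. Bioucas-Dias, A. Plaza, Total variation spatial regularization for sparse hyperspectral unmixing, *IEEE Trans. Geosci. Remote Sens.* 50 (11) (2012) 4484–4502.

[5] L. Shu, F. Shi, G. Tian, High-dimensional index tracking based on the adaptive elastic net, *Quant. Finance* (2020).

[6] P.C. Kainen, V. Kůrková, A. Vogt, Approximation by neural networks is not continuous, *Neurocomputing* 29 (1999) 47–56.

[7] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, F. Bach, Learning with differentiable perturbed optimizers, in: *Adv. Neural Inf. Process. Syst.*, 2020.

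[8] M.E. Sander, J. Puigcerver, J. Djolonga, G. Peyré, M. Blondel, Fast, differentiable and sparse top-k: a convex analysis perspective, in: *Int. Conf. Mach. Learn.*, 2023.

[9] T. Tran Huu, H.-T. Nguyen, T.-H. Nguyen, N.-T. Ho, V.H. Tran, T. Quan, T. Nguyen, Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts, in: *Int. Conf. Mach. Learn.*, 2026.

[10] R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora, R. Ge, Explaining landscape connectivity of low-cost solutions for multilayer nets, in: *Adv. Neural Inf. Process. Syst.*, 2019.

[11] H. Liu, R. Foygel Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, *Inf. Inference* 9 (4) (2020) 899–933.

[12] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.* 22 (2021).

[13] H. Lin, V. Mirrokni, D.P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.

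[14] P. Fearnhead, P. Clifford, On-line inference for hidden Markov models via particle filters, *J. R. Stat. Soc., Ser. B* 65 (4) (2003) 887–899.

[15] A. Argyriou, R. Foygel, N. Srebro, Sparse prediction with the k-support norm, in: *Adv. Neural Inf. Process. Syst.*, 2012.

[16] B. Knaster, C. Kuratowski, S. Mazurkiewicz, Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe, *Fund. Math.* 14 (1929) 132–137.
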